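# Weakest possible Dantzig–Wolfe reformulations for set packing can be far from perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dantzig–Wolfe reformulation is weakest possible if it does not strengthen the linear programming (LP) relaxation. For set packing, Lübbecke and Witt gave a sufficient condition for this in terms of a sandwiched perfect graph, and left open whether it is necessary. We show that it is not, and determine the exponent by which it fails. For every weakest possible reformulation with $n$ variables, the stable set polytope of some perfect graph fits between the LP relaxation and the convexified polytope up to a factor $2\sqrt n$. For every $\varepsilon>0$ and all large $n$, there are clique formulations that require a factor $n^{1/2-\varepsilon}$. In a second infinite family, every sandwiched graph has imperfection ratio $\Omega(n^{1/14}/\log^3 n)$.

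*Keywords:* Dantzig–Wolfe reformulation, set packing problem, perfect graphs, imperfection ratio

## 1. Introduction

A matrix $A\in\{0,1\}^{m\times n}$ defines the set packing problem

$$\max\{c^Tx : Ax\le \mathbf 1,\ x\in\{0,1\}^n\}.$$

We denote its integer hull by $\mathrm{SP}(A)$ and its LP relaxation by $\mathrm{FSP}(A):=\{x\in[0,1]^n: Ax\le\mathbf 1\}$. Let $A'$ consist of some rows of $A$. The Dantzig–Wolfe reformulation that convexifies these rows optimizes over

$$\mathrm{DW}(A,A'):=\mathrm{FSP}(A)\cap \mathrm{SP}(A').$$

It is *weakest possible* if $\mathrm{DW}(A,A')=\mathrm{FSP}(A)$, that is, if $\mathrm{FSP}(A)\subseteq\mathrm{SP}(A')$.

By a result of Geoffrion [1], this happens whenever $\mathrm{FSP}(A')$ is integral. Lübbecke and Witt [2] proved the converse for the edge formulation of the stable set problem and for the node formulation of the matching problem. For general set packing they found a more general sufficient condition.

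To state it, let $G(A)$ be the *conflict graph*, in which two columns are adjacent if some row contains both. For a graph $F$, let $\mathrm{STAB}(F)$ be its stable set polytope, and let $\mathrm{QSTAB}(F)$ be the relaxation by non-negativity and clique inequalities. The two coincide exactly when $F$ is perfect [3]. Suppose that $F$ is perfect, that $G(A')\subseteq F\subseteq G(A)$, and that every clique inequality of $F$ is dominated by a row of $A$. Then

$$\mathrm{FSP}(A)\subseteq \mathrm{QSTAB}(F)=\mathrm{STAB}(F)\subseteq \mathrm{SP}(A'), \tag{1}$$

so the reformulation is weakest possible [2, Proposition 1]. Whether every weakest possible reformulation arises in this way is left open in [2, Section 6.3.1].

We study a quantitative form of this question. For an arbitrary graph $F$ on the columns of $A$, not necessarily sandwiched, let $\rho(F)$ be the smallest product $\lambda\mu$ of positive numbers with

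$$\mathrm{FSP}(A)\subseteq\lambda\,\mathrm{STAB}(F)\qquad\text{and}\qquad \mathrm{QSTAB}(F)\subseteq\mu\,\mathrm{SP}(A'). \tag{2}$$

The unit vectors show that $\lambda,\mu\ge1$. The graph $F$ certifies that the reformulation improves the LP bound by a factor of at most $\rho(F)$. In the situation of (1) we have $\rho(F)=1$.

Every weakest possible reformulation admits a perfect graph with $\rho(F)\le2\sqrt n$ (Theorem 1). Our main result is that the exponent cannot be improved. For every $\varepsilon>0$ and all large $n$, there is a weakest possible reformulation with $\rho(F)\ge n^{1/2-\varepsilon}$ for all graphs $F$ without odd holes, and hence for all perfect graphs (Theorem 2). A different construction gives, for infinitely many $n$, the bound $\rho(F)=\Omega(n^{1/7}/\log^6n)$ for all graphs (Theorem 4). In both cases $A$ is a *clique matrix*, meaning that its rows are exactly the maximal cliques of $G(A)$. We are not aware of an earlier quantitative bound for this question.

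The closest graph-theoretic result is due to Scott, Seymour and Spirkl [4]. Confirming a conjecture of Fox, they proved that a perfect graph on $n$ nodes has two disjoint sets of size $n^{1-o(1)}$ with all or no edges between them. This restricts perfect supergraphs of sparse random graphs, and it guided our approach. However, a graph satisfying (2) need not contain any prescribed edge. We therefore prove a lemma on random walks in graphs without odd holes instead.

The proof of that lemma glues conditionally independent copies, as in entropy arguments for Sidorenko's conjecture [5]. We also use the standard random construction of list-recoverable codes (see [6]) and the method of Kleitman and Winston [7], combined with random sampling as in Ramsey theory [8].

## 2. Set packing problems from points and lines

Both families of examples come from one construction. Let $V$ be a set of $N$ *points*, and let $\mathcal L$ be an indexed family of subsets of $V$, called *lines*. Two distinct points are *collinear* if some line contains both. Let $H$ be the collinearity graph.

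We define a graph $G$ on $V\cup\{z_\ell:\ell\in\mathcal L\}$. Two points are adjacent in $G$ if their distance in $H$ is one or two. The new node $z_\ell$ is adjacent exactly to the points of $\ell$. Let $A$ be the clique matrix of $G$, which has $n=N+|\mathcal L|$ columns. Each set $\ell\cup\{z_\ell\}$ is a maximal clique of $G$, and we let $A'$ consist of these rows. Note that $G(A')[V]=H$.

**Lemma 1.** *For every system of points and lines, $\mathrm{DW}(A,A')=\mathrm{FSP}(A)$. If every point lies on at most $d\ge 1$ lines, then also $\mathrm{FSP}(A')\subseteq d\,\mathrm{SP}(A')$.*

**Proof.** We use the usual greedy fractional coloring. Order the nodes with the points first. Let $B_v$ consist of $v$ and its earlier neighbors in $G(A')$. Suppose that $x\ge0$ satisfies $\sum_{u\in B_v}x_u\le1$ for all $v$. Then we can successively choose sets $I_v\subseteq[0,1)$ of measure $x_v$, each disjoint from the sets of the earlier neighbors of $v$. For uniform $\tau\in[0,1)$, the set $\{v:\tau\in I_v\}$ is stable and has expected incidence vector $x$. Hence $x\in\mathrm{SP}(A')$.

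Each $B_v$ is a clique of $G$, which gives the first statement. Each $B_v$ is covered by at most $d$ rows of $A'$ or is a single node, which gives the second. □

**Notation.** We write $\alpha$ and $\omega$ for the stability and clique number. An *odd hole* is an induced cycle of odd length at least five. Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. An event holds *with high probability* if its probability tends to one as $N\to\infty$. A *$p$-sample* of a set contains each element independently with probability $p$.

We use (2) only through two inequalities for sets $U\subseteq V$:

$$|U|\le\lambda\,\omega(G[U])\,\alpha(F[U]), \tag{3}$$

$$|U|\le\mu\,\omega(F[U])\,\alpha(H[U]). \tag{4}$$

They hold because the incidence vector of $U$ lies in $\omega(G[U])\,\mathrm{FSP}(A)$ and in $\omega(F[U])\,\mathrm{QSTAB}(F)$.

We also need the Chernoff bound for a sum $X$ of independent indicator variables:

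$$\Pr[X\ge y]\le2^{-y}\qquad\text{for } y\ge6\,\mathbb E X. \tag{5}$$

In particular, given $N^{O(1)}$ sets of size at most $1/p$, with high probability a $p$-sample meets each of them in $O(\log N)$ elements.

The next lemma is the argument of [7] in the form that we need.

**Lemma 2.** *Let $F$ be a graph with at most $N$ nodes, and let $w,r\ge1$. Suppose that every node set $W$ with $|W|\ge w$ contains a node whose closed neighborhood in $F[W]$ has size at least $|W|/r$. Then with high probability a $p$-sample $U$ of the nodes satisfies $\alpha(F[U])=O(pw+r\log^2N)$.*

**Proof.** Fix an order of the nodes and a stable set $S$. Start with $W$ equal to the whole node set. While $|W|\ge w$, take the first node $v$ of maximum degree in $F[W]$. If $v\notin S$, delete $v$ from $W$. Otherwise, record $v$ and delete its closed neighborhood.

Each recorded node shrinks $W$ by a factor of at most $1-1/r$, so at most $f:=\lfloor r\log N\rfloor+1$ nodes are recorded. The recorded set $R$ determines the final set $W$, and $S\subseteq R\cup W$. Thus every stable set lies in one of at most $(N+1)^f$ sets of size at most $w+f$. Apply (5) to each of them with $y=6p(w+f)+(f+1)\log_2(N+1)$. □

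## 3. An upper bound

**Theorem 1.** *Every graph $G'$ on $n$ nodes has a perfect supergraph $F$ on the same nodes with $\mathrm{STAB}(G')\subseteq2\sqrt n\,\mathrm{STAB}(F)$. Consequently, every weakest possible reformulation of a set packing problem with $n$ variables admits a perfect graph $F$ with $\rho(F)\le2\sqrt n$.*

**Proof.** Remove stable sets of size at least $\sqrt n$ from $G'$ as long as possible. At most $\sqrt n$ sets are removed, and the remaining set $R$ has $\alpha(G'[R])<\sqrt n$. Let $F$ be the complete multipartite graph whose parts are the removed sets and the single nodes of $R$. It is perfect and contains $G'$.

A clique of $F$ and a stable set of $G'$ share at most one node in each removed set, and fewer than $\sqrt n$ nodes in $R$. Hence $\mathrm{STAB}(G')\subseteq2\sqrt n\,\mathrm{QSTAB}(F)=2\sqrt n\,\mathrm{STAB}(F)$. For the second statement, take $G'=G(A')$, $\lambda=2\sqrt n$ and $\mu=1$. □

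## 4. A lower bound for graphs without odd holes

By (4), a graph $F$ with small $\mu$ has large cliques inside every line. We show that, in the absence of odd holes, a random walk along these cliques returns fairly often to the neighborhood of its starting node. For random lines, this is only possible if $F$ has large degrees. Lemma 2 and (3) then force $\lambda$ to be large.

### 4.1. Clique walks

Let $F$ be a graph, and write $x\simeq y$ if the nodes $x$ and $y$ are equal or adjacent. Suppose we are given a finite, non-empty list of partitions of the node set into cliques. The corresponding *clique walk* $X_0,X_1,\dots$ starts at a uniform node. In each step it picks a partition uniformly and moves to a uniform node of the part containing the current node. This walk is stationary and reversible. Let

$$p_j:=\Pr[X_0\simeq X_j].$$

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, and we use their chain rules and data processing inequalities [9]. Data processing gives, for distributions $R,Q$ and an event $E$,

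$$R(E)\log\frac1{Q(E)}\le \mathrm{KL}(R\|Q)+\log2. \tag{6}$$

**Lemma 3.** *For every integer $J\ge1$ and every $\delta>0$, the following holds for all sufficiently large $N$. Every clique walk on a graph with at most $N$ nodes and no odd hole satisfies $p_j\ge N^{-\delta}$ for some $j\ge J$.*

**Proof.** We use induction on $J$, for all $\delta$ simultaneously. The case $J=1$ holds because $p_1=1$. Suppose the statement holds for $J$. Given $\delta$, put

$$r:=\lceil8/\delta\rceil,\qquad M:=3\cdot2^r.$$

By induction there is $j\ge J$ with

$$\kappa:=\log(1/p_j)\le\frac{\delta}{8M}\log N .$$

Assume that $p_i<N^{-\delta}$ for all $i>j$. We construct an odd hole, which completes the induction.

*Step 1: two kinds of steps.* Let $\gamma$ be the distribution of $(X_0,X_j)$ conditioned on $X_0\simeq X_j$. It is symmetric, and we denote its marginal by $\nu$. We define two ways of moving from a node $x$.

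- A *long step* moves to a node drawn from $\gamma(\cdot\mid x)$.
- A *short step* picks a part $C\ni x$ as in the clique walk, and moves to a node drawn from $\nu$ conditioned on $C$. Parts are labeled by their partition.

Both steps are reversible with respect to $\nu$, and both end at a node $y\simeq x$.

The relative entropy of $\gamma$ with respect to the unconditioned distribution of $(X_0,X_j)$ is $\kappa$. By the chain rule, $\mathrm{KL}(\nu\|\mathrm{uniform})\le\kappa$. For the same reason, a long step from $x\sim\nu$ has average relative entropy at most $\kappa$ with respect to $j$ steps of the clique walk.

In a short step, the choice of $C$ contributes no relative entropy. The choice of the new node contributes $\mathbb E\,\mathrm{KL}(\nu(\cdot\mid C)\|\text{uniform on }C)$. By the chain rule for each partition, this is at most $\mathrm{KL}(\nu\|\mathrm{uniform})\le\kappa$.

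A *pattern* is a sequence of fewer than $M$ long and short steps in which no two short steps are consecutive. Given a pattern, let $P$ be the distribution of the Markov chain that starts from $\nu$ and follows it. Here the part used in a short step is listed as a state between its two nodes. Let $Q$ be the corresponding distribution for the clique walk, in which a long step is replaced by $j$ steps and a short step by one step. The chain rule gives

$$\mathrm{KL}(P\|Q)\le M\kappa\le\tfrac\delta8\log N. \tag{7}$$

Call an outcome *chorded* if two non-consecutive terms $x,y$ of its node sequence satisfy $x\simeq y$. Under $Q$, such terms are more than $j$ steps of the clique walk apart. Therefore

$$Q(\text{chorded})\le M^2N^{-\delta}. \tag{8}$$

*Step 2: closing a cycle.* Consider the Markov chain

$$C_0,\ Y_0,\ Y_1,\ C_1,\ Y_2,\ Y_3,\ C_2,\ \dots$$

Here $Y_0\sim\nu$, and $C_0$ is its part in a uniform partition. Each $Y_{2i}\to Y_{2i+1}$ is a long step, and each $Y_{2i+1}\to C_{i+1}\to Y_{2i+2}$ is a short step. The chain starting at $C_i$ has the same distribution for every $i$.

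The function $f(h):=I(C_0;Y_{2h-1})$ is non-increasing and takes values in $[0,\log N]$. Hence some $h\in\{1,2,4,\dots,2^{r-1}\}$ satisfies

$$f(h)-f(2h)\le\frac{\log N}{r}\le\tfrac\delta8\log N. \tag{9}$$

Put $T:=4h-1$, and let $Z$ be the chain from $C_0$ to $Y_T$. Let $Z_1$ be its segment from $C_0$ to $Y_{2h-1}$, and let $Z_2$ be its segment from $Y_{2h}$ to $Y_T$. Draw a copy $Z'$ of $Z$ that has the same $(C_0,Y_T)$ and is conditionally independent of $Z$ given this pair. We mark its states and segments by primes.

Both $Y_0$ and $Y_0'$ lie in the clique $C_0$. Thus

$$Y_0,Y_1,\dots,Y_T,Y'_{T-1},\dots,Y'_0 \tag{10}$$

is a cyclic sequence of odd length $2T+1\ge7$ whose consecutive terms are related by $\simeq$.

*Step 3: excluding chords.* Conditional independence and data processing give

$$
\begin{aligned}
I(Z_1';Z\mid C_0)&=I(Z_1;Y_T\mid C_0)\le I(C_h;Y_T)-I(C_0;Y_T)=f(h)-f(2h),\\
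I(Z_2';Z\mid Y_T)&=I(Z_2;C_0\mid Y_T)\le I(C_0;Y_{2h-1})-I(C_0;Y_T)=f(h)-f(2h).
\end{aligned}
$$

We consider two arcs of (10). The first is the reverse of $Z_1'$ followed by $Z$, glued at $C_0$. The second is $Z$ followed by the reverse of $Z_2'$, glued at $Y_T$. Each has at most $6h\le M$ nodes and follows a pattern.

Let $R$ be the distribution of one of these arcs, and let $P,Q$ belong to its pattern. By reversibility, $P$ is obtained from $R$ by making the two glued pieces conditionally independent given their common state. So $\mathrm{KL}(R\|P)$ is one of the two mutual informations just bounded.

Moreover, $\log(P/Q)$ is a sum of functions of two consecutive states, and such pairs of states have the same distribution under $R$ and $P$. Together with (7) and (9), this gives

$$\mathrm{KL}(R\|Q)=\mathrm{KL}(R\|P)+\mathrm{KL}(P\|Q)\le\tfrac\delta4\log N.$$

By (6) and (8), each of the two arcs is chorded with probability at most

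$$\frac{\frac\delta4\log N+\log2}{\delta\log N-2\log M}<\frac13$$

for large $N$. The same bound holds for $Z'$, which is distributed as a segment of the first arc. Hence there is an outcome in which none of these three arcs is chorded.

Any two terms of (10) lie together in one of the three arcs. In this outcome, cyclically non-consecutive terms are therefore distinct and non-adjacent. Consecutive terms are also distinct, since otherwise two terms at distance two would be related by $\simeq$. So (10) is an odd hole. □

### 4.2. Random lines

Fix $0<\eta<1/14$. From now on let

$$k:=\lceil N^\eta\rceil,\qquad m:=\lceil k^5\sqrt N\rceil .$$

We use $k^2$ *classes* of lines, each of which partitions $V$ into $m$ possibly empty lines. For large $N$ there are $k^2m\le N$ lines in total.

**Lemma 4.** *For all large $N$, the classes can be chosen with the following properties.*

1. *Every line has at most $\sqrt N$ points.*
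2. *Let $0\le s\le m/k^2$ be an integer. If at most $s$ lines of each class are marked, then at most $sk^2$ points lie on more than $k$ marked lines.*
3. *Every clique of $G[V]$ is covered by at most $k^7$ lines.*

**Proof.** Independently for each point and each class, put the point on a uniform line of the class. We show that each property holds with high probability. For the first, this follows from (5).

For the second, we may assume that $s\ge1$ and that exactly $s$ lines per class are marked. A given point lies on at least $k$ marked lines with probability at most

$$\binom{k^2}{k}(s/m)^k\le(e/k)^k\le e^{-k}.$$

There are at most $m^{sk^2}$ markings and at most $N^{sk^2}$ sets of $sk^2$ points. The failure probability is thus at most $\sum_{s\ge1}(N^2e^{-k})^{sk^2}=o(1)$.

For the third, fix a set $K$ of $k^5$ points. Condition on their lines, and assume that no two of them are collinear. Any other point is collinear with at most $k^2$ points of $K$. If $K$ is a clique of $G$, then at least $\binom{k^5}2/\binom{k^2}2\ge k^6$ other points must each be collinear with two points of $K$.

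Each other point has this property independently, with probability at most $k^4(k^5/m)^2\le k^4/N$. By (5) and a union bound, the probability that $G[V]$ has a clique of $k^5$ pairwise non-collinear points is at most $N^{k^5}2^{-k^6}=o(1)$. If there is none, take a maximal pairwise non-collinear subset of a given clique. The at most $k^7$ lines through its points cover the clique. □

We fix such a system of lines.

**Lemma 5.** *Let $N$ be sufficiently large in terms of $\eta$. Let $F$ be a graph on $V$ without odd holes that satisfies (4) for all $U\subseteq V$. Then every set $W\subseteq V$ with $|W|\ge\mu mk^5$ contains a node whose closed neighborhood in $F[W]$ has size at least $|W|/(\mu k^4)$.*

**Proof.** Put $t:=|W|/(\mu mk)\ge k^4$. Assume that all closed neighborhoods in $F[W]$ have size less than $|W|/(\mu k^4)=mt/k^3$.

By (4), any set of at least $\mu t$ points on a line contains a clique of $F$ of size at least $t$. For each line $\ell$, we can therefore partition $W\cap\ell$ into cliques of size at least $t$ and fewer than $\mu t$ singletons. Each class of lines then yields a partition of $W$ into cliques, with at most $\mu tm=|W|/k$ singletons. Consider the clique walk on $F[W]$ given by these $k^2$ partitions. By stationarity, each step uses a singleton with probability at most $1/k$.

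Let $S\subseteq W$ with $|S|\le mt/k^3$. Mark the lines that contain at least $t/k$ points of $S$. Each class has at most $\lfloor k|S|/t\rfloor\le m/k^2$ marked lines. Let $S^+$ be the set of points of $W$ on more than $k$ marked lines. By Lemma 4,

$$|S^+|\le k^3|S|/t\le|S|/k .$$

A step from a point outside $S^+$ uses a marked line with probability at most $1/k$. If it uses a non-singleton part of an unmarked line, it ends in $S$ with probability at most $1/k$.

Let $J:=\lceil1/\eta\rceil+1$. Let $S_0$ be the closed neighborhood of $X_0$, and put $S_{i+1}:=S_i^+$. These sets depend only on $X_0$, and $S_J=\emptyset$ because $k^J>N$. If $j\ge J$ and $X_j\in S_0$, then for some $0\le i<J$ we have

$$X_{j-i-1}\notin S_{i+1}\qquad\text{and}\qquad X_{j-i}\in S_i .$$

By the Markov property and the three bounds above, this has probability at most $3/k$ for each $i$. Hence $p_j\le3J/k<N^{-\eta/2}$ for all $j\ge J$, which contradicts Lemma 3. □

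We can now prove the main result.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, there are a clique matrix $A$ with $n$ columns and a row submatrix $A'$ such that $\mathrm{DW}(A,A')=\mathrm{FSP}(A)$ and*

$$\rho(F)\ge n^{1/2-\varepsilon}$$

*for every graph $F$ on the columns that has no odd hole. In particular, this holds for every perfect graph $F$.*

**Proof.** We may assume $\varepsilon<1/2$. Put $\eta:=\varepsilon/18$ and $N:=\lfloor n/2\rfloor$. Take the lines of Lemma 4, and add empty lines until the construction of Section 2 has exactly $n$ columns. By Lemma 1, the reformulation is weakest possible.

Let $F$ have no odd hole and satisfy (2). Let $U$ be an $N^{-1/2}$-sample of $V$. With high probability, the following three statements hold.

- We have $|U|\ge\sqrt N/2$.
- Every line contains $O(\log N)$ points of $U$. By Lemma 4, this gives $\omega(G[U])=O(k^7\log N)$.
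- We have $\alpha(F[U])=O(\mu k^{10})$, by Lemma 5 and by Lemma 2 with $w=\mu mk^5$ and $r=\mu k^4$.

Inequality (3) now yields $\lambda\mu=\Omega(\sqrt N/(k^{17}\log N))$. This is at least $n^{1/2-\varepsilon}$ for large $n$. □

**Corollary 1.** *The condition of [2, Proposition 1] is not necessary, even for clique matrices. In the examples of Theorem 2, every perfect supergraph of $G(A')$ on the same nodes has a clique $K$ with $\sum_{v\in K}x_v\ge n^{1/2-\varepsilon}$ for some $x\in\mathrm{FSP}(A)$.*

**Proof.** Such a supergraph satisfies (2) with $\mu=1$ and with $\lambda$ equal to the largest of these sums. □

## 5. A consequence for stable set polytopes

The *imperfection ratio* $\mathrm{imp}(F)$ of Gerke and McDiarmid [10] is the smallest $s$ with $\mathrm{QSTAB}(F)\subseteq s\,\mathrm{STAB}(F)$. It equals one exactly for perfect graphs. The next result shows that an imperfection ratio of at most $n^\varepsilon$ does not improve the exponent in Theorem 1.

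**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a graph $G'$ on $n$ nodes with $\mathrm{imp}(G')\le n^\varepsilon$ and the following property. If a perfect graph $F$ on the same nodes and numbers $\lambda,\mu>0$ satisfy*

$$\mu^{-1}\,\mathrm{STAB}(F)\subseteq\mathrm{STAB}(G')\subseteq\lambda\,\mathrm{STAB}(F),$$

*then $\lambda\mu\ge n^{1/2-\varepsilon}$.*

**Proof.** Take $G'=G(A')$ from the proof of Theorem 2. By Lemma 1,

$$\mathrm{QSTAB}(G')\subseteq\mathrm{FSP}(A')\subseteq k^2\,\mathrm{STAB}(G'),$$

and $k^2\le n^\varepsilon$ for large $n$. Since $\mathrm{FSP}(A)\subseteq\mathrm{SP}(A')=\mathrm{STAB}(G')$, the assumed inclusions imply (2). □

## 6. A lower bound for arbitrary graphs

In the examples above, the imperfect graph $F=G(A')$ has $\rho(F)\le n^\varepsilon$. One might therefore hope to repair the sandwich condition by admitting graphs of small imperfection ratio. We show that a polynomial loss remains.

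Let $q$ be an odd prime. Let $V$ be the set of symmetric $3\times3$ matrices over $\mathbb F_q$, so that $N=q^6$. The lines are the distinct sets

$$\{x+\tau vv^T:\tau\in\mathbb F_q\},\qquad x\in V,\ v\in\mathbb F_q^3\setminus\{0\}.$$

There are $(q^2+q+1)q^5$ lines, and so $n=\Theta(q^7)$. Two points are collinear exactly when their difference has rank one. If $v,v'$ are independent and $\tau,\tau'\neq0$, then $\tau vv^T-\tau'v'v'^T$ has rank two. Hence every clique of $H$ lies on a line.

A *block* is a coset of $\{x\in V:xa=0\}$ for some $a\ne0$. Up to scaling there are $q^2+q+1$ choices of $a$, and each partitions $V$ into $q^3$ blocks of size $q^3$. The vectors $v$ with $v^Ta=0$ give $q+1$ partitions of such a block into $q^2$ lines. Differences within a block have rank at most two. Two points whose difference has rank two lie in exactly one common block.

**Lemma 6.** *There are at most $N^{84}$ sets of size at most $q^3$ such that every clique of $G[V]$ lies in one of them.*

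**Proof.** Every clique of $G[V]$ lies in a maximal set $K$ with $\det(x-y)=0$ for all $x,y\in K$.

The Gram matrices of the bilinear forms $(b,b')\mapsto\mathrm{Tr}(cbb')$ on $\mathbb F_{q^3}$, for $c\in\mathbb F_{q^3}$, form a three-dimensional subspace of $V$. Its non-zero elements are non-singular. So $K$ meets each of its $q^3$ cosets at most once, and $|K|\le q^3$.

The polynomials $y\mapsto\det(x-y)$, $x\in K$, have degree at most three in six variables. Their span is therefore generated by at most $\binom93=84$ of them. By maximality, $K$ is the common zero set of these generators. □

**Theorem 4.** *For infinitely many $n$, there are a clique matrix $A$ with $n$ columns and a row submatrix $A'$ such that $\mathrm{DW}(A,A')=\mathrm{FSP}(A)$ and $\rho(F)=\Omega(n^{1/7}/\log^6n)$ for every graph $F$ on the columns.*

**Proof.** Apply the construction of Section 2 to the system above, with $q$ large. By Lemma 1, the reformulation is weakest possible. Let $F$ satisfy (2). For $W\subseteq V$, let $e(W)$ be the number of edges $xy$ of $F[W]$ with $\operatorname{rank}(x-y)=2$. Put $u:=c_0\,\mu q\log^3N$, where $c_0$ is a large absolute constant.

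We first claim that

$$e(W)\ge\frac{|W|^2}{8u}\qquad\text{if $W$ lies in a block and } |W|\ge uq. \tag{11}$$

Let $X\subseteq W$ with $|X|\ge2q^2$. Fix one of the $q+1$ partitions of the block into lines. By the Cauchy–Schwarz inequality, a point of $X$ shares its line with at least $|X|/q^2-1\ge|X|/(2q^2)$ other points of $X$ on average. So $H[X]$ has average degree at least $|X|/(2q)$. Thus Lemma 2 applies to $H[W]$ with $w=2q^2$ and $r=2q$.

Let $U$ be a $p$-sample of $W$, where $p:=u/|W|\le1/q$. With high probability,

$$|U|\ge u/2,\qquad\alpha(H[U])=O(q\log^2N),\qquad\omega(H[U])=O(\log N).$$

Obtain $U'$ from $U$ by deleting one end of every edge counted by $e(U)$. Then $F[U']\subseteq H[U']$, and (4) gives $|U'|=O(\mu q\log^3N)$. For large $c_0$ this is at most $u/4$. Hence $e(U)\ge u/4$ with probability at least $1/2$. Taking expectations gives $p^2e(W)\ge u/8$, which is (11).

Now let $W\subseteq V$ be any set with $|W|\ge2uq^4$. For each choice of $a$, the blocks containing at least $uq$ points of $W$ cover at least half of $W$. By (11) and the Cauchy–Schwarz inequality, they contribute at least $|W|^2/(32uq^3)$ to $e(W)$. The more than $q^2$ choices of $a$ contribute disjoint sets of edges. So $F[W]$ has average degree at least $|W|/(16uq)$.

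Finally, let $U$ be a $q^{-3}$-sample of $V$. Apply Lemma 6, and apply Lemma 2 to $F[V]$ with $w=2uq^4$ and $r=16uq$. With high probability,

$$|U|\ge q^3/2,\qquad\omega(G[U])=O(\log N),\qquad\alpha(F[U])=O(uq\log^2N).$$

By (3), we have $q^3=O(\lambda\mu q^2\log^6N)$. The result follows from $n=\Theta(q^7)$. □

**Corollary 2.** *In the examples of Theorem 4, every graph $F$ with $G(A')\subseteq F\subseteq G(A)$ has $\mathrm{imp}(F)=\Omega(n^{1/14}/\log^3n)$.*

**Proof.** Since $A$ is a clique matrix, $\mathrm{FSP}(A)\subseteq\mathrm{QSTAB}(F)$. Also $\mathrm{STAB}(F)\subseteq\mathrm{SP}(A')$. Hence (2) holds with $\lambda=\mu=\mathrm{imp}(F)$. □

## 7. Discussion

For the edge formulation of the stable set problem, bipartite graphs account for all weakest possible reformulations [2]. Perfect graphs do not play this role for set packing. By Theorems 1 and 2, the best factor that they certify through (2) is $n^{1/2-o(1)}$ in the worst case, although the true factor is one. The exponent is already attained by complete multipartite graphs.

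The lower bounds on $\rho$ do not depend on $A$ having many rows. Keep the rows of $A'$ and, for each point, one row containing its closed neighborhood in $H$. This leaves at most $n$ rows. The proof of Lemma 1 still applies, and $\rho(F)$ cannot decrease.

Two quantitative questions remain. For arbitrary graphs $F$, our results place the worst-case exponent of $\min_F\rho(F)$ between $1/7$ and $1/2$. For perfect graphs, we do not know whether the loss $n^\varepsilon$ in Theorem 2 can be replaced by a power of $\log n$.
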